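# Unconditional Lower Bounds for Linear Locally-Fixable Assignments of Integer Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Kimura and Makino gave a pseudo-polynomial time algorithm that finds a non-trivial linear locally-fixable assignment of a system $Gx\ge h$, $x\in\{0,\dots,d\}^n$, if one exists. We show that no polynomial time algorithm can do the same: for $d$ written in binary, deciding whether such an assignment exists is EXPTIME-complete. This holds for a fixed number of variables and inequalities, where the system itself is solvable in polynomial time. It holds even if a solution is supplied, every inequality has at most three variables, and all inequalities but one are Horn.

If the number of variables may grow, coefficients in $\{0,\pm1,\pm2\}$ suffice. In that case no deterministic multitape Turing machine decides the problem in time $d^{1-\varepsilon}$ times a polynomial in the input length, for any $\varepsilon>0$. These bounds need no complexity assumption. For 0-1 systems the problem is coNP-complete, and under the Strong Exponential Time Hypothesis the algorithm's dependence on the largest input number has the optimal exponent.

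## 1 Introduction

A common way to simplify a constraint satisfaction problem is to fix some variables without affecting satisfiability. For a formula in conjunctive normal form (CNF), this can be done with an *autark assignment*, which satisfies each clause that it touches [16]. Non-trivial autark assignments are NP-hard to find. Kullmann [12] therefore singled out those that arise as sign patterns of vectors in a certain polyhedral cone. These can be found by linear programming, and they account for several tractable classes of formulas [12, 18].

Kimura and Makino [10, 11] carried this method over to integer linear systems
$$Gx\ge h,\qquad x\in\{0,1,\dots,d\}^n. \tag{1}$$
They replace each variable by $d$ Boolean variables and each inequality by a CNF, and they take Kullmann's cone for the result. Its sign patterns are the *linear locally-fixable assignments*. They find a non-trivial one in time polynomial in the input length, in $d$, and in the largest entry of $G$ and $h$. They also relate the method to the pseudo-polynomial solvability of quadratic, Horn and q-Horn systems.

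Such an assignment only tightens the bounds on the variables, so it is described by $2n$ integers. One may therefore ask whether it can be found without expanding the domains. Known hardness results do not settle this. Feasibility of quadratic Horn systems is NP-complete [13], but this concerns solving the system, which may take many rounds of fixing. In fixed dimension, feasibility is in fact polynomial [14].

For bound propagation, another pseudo-polynomial way of tightening bounds, the fixpoint problem is NP-complete [4]. Berkholz [3] obtained unconditional lower bounds for $k$-consistency tests from the time hierarchy theorem. We know of no earlier unconditional bound for linear fixing.

### The results in this paper

Let $|I|$ be the binary encoding length of a system $I$. Call $I$ *almost Horn* if every row has at most three non-zero entries, and every row has at most one positive entry apart from a single inequality $x_j+x_k\ge1$. We show the following about deciding whether a non-trivial linear locally-fixable assignment exists.

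1. The problem is EXPTIME-complete for almost Horn systems with a fixed number of variables and inequalities, given together with a solution (Theorem 2). Thus in sufficiently large fixed dimension, the simplification step is provably harder than solving the system.
2. For almost Horn systems with coefficients in $\{0,\pm1,\pm2\}$ and any number of variables, no deterministic multitape Turing machine decides it in time $d^{1-\varepsilon}|I|^{O(1)}$ (Theorem 3).
3. For q-Horn systems, which are those of complexity index at most $1$, the problem is in $\Sigma_2^p$. For index at most $1+\varepsilon$ it is EXPTIME-complete (Proposition 1 and Corollary 1).
4. For $d=1$ it is coNP-complete. Under the Strong Exponential Time Hypothesis (SETH), it cannot be decided in time $\eta^{1-\varepsilon}|I|^{O(1)}$, where $\eta$ is the largest absolute value in the input (Theorem 4). The algorithm of [10] takes time $\eta|I|^{O(1)}$.

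In the hard instances for 1 and 2, either one linear assignment solves the whole system or the cone is $\{0\}$. Hence the same bounds apply to recognizing the systems that are solved by repeated linear fixing. Without the requirement of linearity, the existence problem lies in $\Sigma_2^p$ for all systems. So unless $\mathrm{EXPTIME}=\Sigma_2^p$, linearity makes the problem harder over large domains.

The main step is Theorem 1, which makes the cone carry out a computation on sets of integers. Computations of this kind are known to be EXPTIME-hard from countdown games [8], equations over sets of numbers [7], and branching counter systems with doubling and halving [15]. The last of these is closest to our model. Packing two numbers into one and rotating digits, as in Lemmas 2 and 4, appear there in a similar form. To reach the exponent $1-\varepsilon$, we also use the recursive block simulation of [6, 17] and Behrend's sphere argument [2].

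Our bounds concern the cone used in the algorithm of [10], where every literal has weight one. We do not treat other weights, and we do not know whether the coefficients $\pm2$ can be removed from Theorem 3.

## 2 Integer linear systems and linear locally-fixable assignments

In this section we recall the construction of [10, Section 5] and give upper bounds.

Let $I$ be the system (1) with integer data. Consider one row, and let $J_+$ and $J_-$ index its positive and negative entries. A point $u\in\{0,\dots,d\}^{J_+\cup J_-}$ violating the row is an *extreme infeasible point* if each of the following moves makes it satisfy the row:

- increasing by one a coordinate $u_j<d$ with $j\in J_+$;
- decreasing by one a coordinate $u_j>0$ with $j\in J_-$.

For $1\le p\le d$, let the Boolean variable $x_{jp}$ stand for $x_j\ge p$. The CNF $\varphi_I$ consists of the clauses $x_{jp}\vee\overline{x}_{j,p+1}$ for $p<d$ and, for each extreme infeasible point $u$ of each row, the clause
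$$\bigvee_{j\in J_+:\,u_j<d}x_{j,u_j+1}\ \vee\bigvee_{j\in J_-:\,u_j>0}\overline{x}_{j,u_j}.$$
Throughout we use the convention $y_{j0}=y_{j,d+1}=0$.

**Definition 1.** The cone $K(I)\subseteq\mathbb R^{n\times d}$ is defined by
$$y_{j1}\ge y_{j2}\ge\dots\ge y_{jd}\qquad(j=1,\dots,n) \tag{2}$$
and, for each extreme infeasible point $u$ of each row,
$$\sum_{j\in J_+}y_{j,u_j+1}-\sum_{j\in J_-}y_{j,u_j}\ge0. \tag{3}$$
A vector $y$ *represents* the partial assignment that sets $x_{jp}=1$ if $y_{jp}>0$ and $x_{jp}=0$ if $y_{jp}<0$. The assignments represented by vectors of $K(I)$ are called *linear locally-fixable*.

Each clause of $\varphi_I$ gives one inequality, so these assignments are autark for $\varphi_I$. We study two problems.

- **Linear Fixability:** is $K(I)\ne\{0\}$?
- **Linear Solvability:** does repeated linear fixing delete all clauses of $\varphi_I$?

A round of linear fixing chooses a vector that satisfies the inequalities of the remaining clauses and is non-zero on at least one of their variables. It then deletes the clauses touched by that vector. The outcome does not depend on the choices. Indeed, if one run stops at a set of clauses $\psi$, then the first deletion from $\psi$ in another run would supply a further round for $\psi$.

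**Example 1.** Let $d=1$, and consider
$$x_1\ge1,\qquad x_2\ge x_1,\qquad x_3\ge x_1+x_2-1,\qquad x_1\ge x_3.$$
The cone is given by $0\le y_1\le y_2$ and $y_1+y_2\le y_3\le y_1$, so it equals $\{0\}$.

This system is Horn and feasible. Thus the solvability statement for Horn systems in [10, Theorem 9] requires unit clauses to be propagated as well. We do not use that statement, and Corollary 2 shows that unit propagation does not remove the hardness.

The *complexity index* of $I$ [5, 9] is the least $Z$ for which some $\alpha\in[0,1]^n$ satisfies
$$\sum_{j\in J_+}\alpha_j+\sum_{j\in J_-}(1-\alpha_j)\le Z$$
for every row. A system is *q-Horn* if its index is at most $1$. This includes Horn systems and systems with two variables per inequality.

**Proposition 1.**

(i) *Linear Fixability and Linear Solvability are in EXPTIME.*

(ii) *Deciding from $I$ whether $\varphi_I$ has a non-trivial autark assignment is in $\Sigma_2^p$.*

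(iii) *Linear Fixability for q-Horn systems is in $\Sigma_2^p$.*

*Proof.* (i): For $m$ rows, the system (2), (3) has $nd$ variables and at most $nd+m(d+1)^n$ inequalities. There are at most $nd$ rounds, and each is done by linear programming.

(ii): Because of the clauses $x_{jp}\vee\overline x_{j,p+1}$, an autark assignment sets an initial segment of $x_{j1},\dots,x_{jd}$ to $1$ and a final segment to $0$. Guess the $2n$ endpoints. Then check every clause by universally quantifying over a row and a point $u$.

(iii): We show that a non-zero cone contains a non-zero $\{0,\pm1\}$-vector. By (2), such a vector can be guessed and checked as in (ii).

Give $x_{jp}$ the value $\alpha_j$, and complement Boolean variables so that all values are at least $1/2$. Call a variable *heavy* if its value exceeds $1/2$, and *balanced* otherwise. Apart from negative heavy literals, a clause contains either one positive heavy literal or at most two balanced literals. Let $y\neq0$ be in the cone.

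Suppose $y$ is negative on some heavy variable. Put $-1$ on all such variables and $0$ elsewhere. A clause containing one of them positively must contain another negatively, so this vector is in the cone.

Suppose next that $y$ is non-negative on heavy variables and non-zero on some balanced variable. Take the sign of $y$ on balanced variables and $0$ elsewhere. In each clause, the at most two balanced terms have non-negative sum, and hence so do their signs.

In the remaining case, $y\ge0$ is supported on heavy variables. Take the indicator vector of the variables where $y$ is maximum. A clause containing one of them negatively contains no second one negatively, and it contains one positively. This vector is therefore in the cone. $\square$

## 3 Window programs and their cones

In this section we introduce a model of computation on sets of integers and translate it into the cone $K(I)$.

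Fix an even $d\ge4$. A *window* with *step* $g\ge1$ is a set of integers $W=\{o+g,o+2g,\dots,o+dg\}$ with $\min W<0<\max W$. We also admit the two exceptional windows
$$W^+=\{1,3,\dots,2d-1\},\qquad W^-=-W^+.$$
Every window, exceptional or not, satisfies
$$o<0<o+(d+1)g. \tag{4}$$

**Definition 2.** A *window program* consists of *registers* $v$, each with a window $W_v$ given by $o_v$ and $g_v$ in binary, and *rules* of the forms $v\to w$ and $v+v'\to w$. The registers within a rule are distinct. A family of sets $A_v\subseteq W_v$ is *closed* if
$$A_v\cap W_w\subseteq A_w,\quad\text{respectively}\quad (A_v+A_{v'})\cap W_w\subseteq A_w,$$
for every rule. There are three special registers $s$, $\bar s$ and $z$, with windows $W^+$, $W^+-2$ and $W^-$. We write $(A_v)$ for the least closed family with $1\in A_s$ and $-1\in A_{\bar s}$. The program *accepts* if $-1\in A_z$.

A program is *admissible* if:

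- $0\notin A_v$ for every $v$; and
- a designated register $\kappa$ has the largest step $H\ge4$ in the program, and $2H\in A_\kappa$.

A program is *narrow* if all steps are powers of two and the steps within each rule differ by a factor of at most two.

**Theorem 1.** *From an admissible window program with $N$ registers and $R$ rules, one can construct in polynomial time an almost Horn system $I$ and a solution $x^*$. The system has domain $\{0,\dots,d\}$, $N+3$ variables and $R+2N+9$ inequalities, and the following hold.*

(i) *If the program accepts, then $K(I)=\{0\}$.*

(ii) *Otherwise $K(I)$ contains a vector without zero entries that represents $x^*$.*

(iii) *If the program is narrow, then all entries of $G$ lie in $\{0,\pm1,\pm2\}$.*

The idea is to view $(y_{v1},\dots,y_{vd})$ as a function on $W_v$. Membership of $a$ in $A_v$ forces the value at $a$ to be at least $-\lambda a$, for a common slope $\lambda$. Acceptance forces $\lambda=0$, and this makes the whole vector vanish.

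*Proof.* Add a register $z'$ with window $W^-$, and registers $f,f'$ with window $\{\pm H,\pm3H,\dots,\pm(d-1)H\}$. Add the five rules
$$z\to z',\qquad z'\to z,\qquad f\to f',\qquad f'\to f,\qquad f+\kappa\to f'.$$
Setting $A_{z'}=A_z$ and $A_f=A_{f'}=W_f$ extends $(A_v)$ to a closed family.

Take one variable $x_v$ for each register, and write $X_v=o_v+g_vx_v$. The rules $v\to w$ and $v+v'\to w$ give the inequalities
$$X_v\le X_w+g_w-1,\quad\text{respectively}\quad X_v+X_{v'}\le X_w+g_w-1. \tag{5}$$
The remaining inequalities are
$$x_s+x_{\bar s}\ge1,\qquad x_{\bar s}\ge x_z+x_{z'}-2d+1,\qquad 1\le x_f\le d-1, \tag{6}$$
and, for each of the $N$ original registers $v$,
$$2x_f-d\le x_v\le 2x_f. \tag{7}$$
The system is almost Horn. Divide each row of (5) by the greatest common divisor of its coefficients and round the right-hand side. This preserves the integer solutions of the row, and it gives (iii).

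Let $x_v^*$ be the number of negative elements of $W_v$. By (4), we have $X_v^*<0\le X_v^*+g_v$, so (5) holds. Moreover $x_s^*=0$, $x_{\bar s}^*=1$, $x_z^*=x_{z'}^*=d$ and $x_f^*=d/2$, so (6) and (7) hold.

We next describe the cone. Put $Y_v(o_v+pg_v)=y_{vp}$ for $0\le p\le d+1$. Consider a rule $v+v'\to w$; a rule $v\to w$ is treated by omitting $v'$ and $b$. The point with $X_v=a$, $X_{v'}=b$ and $X_w+g_w=c$ is infeasible exactly when $c\le a+b$. If it is extreme, it contributes
$$Y_w(c)\ge Y_v(a)+Y_{v'}(b). \tag{8}$$
It is always extreme when $c=a+b$.

Each inequality of (6) has exactly one infeasible point. These points contribute
$$Y_s(1)+Y_{\bar s}(-1)\ge0,\qquad Y_{\bar s}(-1)\ge Y_z(-1)+Y_{z'}(-1),\qquad y_{f1}\ge0\ge y_{fd}. \tag{9}$$
The extreme infeasible points of (7) are those that violate it by exactly one. They contribute, for $1\le p\le d$,
$$y_{vp}\le y_{f,(p+1)/2}\quad(p\text{ odd}),\qquad y_{vp}\ge y_{f,(p+d)/2}\quad(p\text{ even}). \tag{10}$$

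(i): Let $y\in K(I)$ and $\lambda=Y_{\bar s}(-1)$. By (8), the sets $\{a\in W_v\mid Y_v(a)\ge-\lambda a\}$ form a closed family. The set for $\bar s$ contains $-1$, and by (9) the set for $s$ contains $1$. Hence, for every original register $v$,
$$Y_v(a)\ge-\lambda a\qquad(a\in A_v). \tag{11}$$
The added rules give $Y_{z'}=Y_z$ and $Y_{f'}=Y_f$. Since $2H\in A_\kappa$, the rule $f+\kappa\to f'$ together with (2) gives
$$y_{fp}\ \ge\ y_{f,p+1}\ \ge\ y_{fp}-2H\lambda\qquad(1\le p<d). \tag{12}$$
Thus $\lambda\ge0$. Since $-1\in A_z$, (9) and (11) give $\lambda\ge2\lambda$, so $\lambda=0$.

By (12), all $y_{fp}$ are now equal, and by (9) they are zero. Then (10) gives $y_{v1}\le0\le y_{vd}$ for every original register. By (2), we conclude that $y=0$.

(ii): For $a\in W_v$, define
$$Y_v(a)=\begin{cases}-a&\text{if }a\in A_v,\\-a-\tfrac12&\text{otherwise.}\end{cases}$$
This satisfies (2). The value is positive for $a<0$. It is negative for $a\ge0$, because $0\notin A_v$. So $y$ has no zero entry and represents $x^*$.

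We verify (8) at every infeasible point. By (4) and our convention on $y_{v0}$ and $y_{v,d+1}$, the following hold.

- For $a\in W_v\cup\{o_v\}$, we have $Y_v(a)\le-a$. If $a\notin A_v$, then $Y_v(a)\le-a-\frac12$.
- For $c\in W_w\cup\{o_w+(d+1)g_w\}$, we have $Y_w(c)\ge-c-\frac12$. If $c\notin W_w\setminus A_w$, then $Y_w(c)\ge-c$.

Since $c\le a+b$ and these numbers are integers, (8) can fail only if $c=a+b$, $a\in A_v$, $b\in A_{v'}$ and $c\in W_w\setminus A_w$. Closedness excludes this.

The first two inequalities of (9) read $-1+1\ge0$ and $1\ge\frac12+\frac12$, where the second uses $-1\notin A_z$. The conditions on $y_{f1}$ and $y_{fd}$ are clear.

Finally, $y_{fq}=(d+1-2q)H$. Thus (10) asks for $y_{vp}\le(d-p)H$ when $p$ is odd, and for $y_{vp}\ge-(p-1)H$ when $p$ is even. Write $a_p=o_v+pg_v$. Every original window satisfies $g_v\le H$, $a_2\le H-1$ and $a_{d-1}\ge-H$; for $W^\pm$ this uses $H\ge4$. Hence
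$$a_p\ge-(d-p)H\quad(p\le d-1),\qquad a_p\le(p-1)H-1\quad(p\ge2).$$
Since $d$ is even, these bounds imply (10). $\square$

## 4 A lower bound for systems with a fixed number of variables

In this section we simulate Turing machines by window programs with boundedly many registers. We pass through a simpler model. Write $[T]=\{0,\dots,T-1\}$, where $T\ge2$.

**Definition 3.** A *shift program* over $[T]$ consists of set variables and *instructions* of the forms
$$(P+c)\cap[T]\subseteq P''\quad(0<|c|<T),\qquad P\cap P'\subseteq P''.$$
The set variables in an instruction need not be distinct, and numbers are written in binary. We take the least solution with $0\in P_{\rm in}$. The program *accepts* if $0\in P_{\rm out}$.

The set $[T]$ is generated from $\{0\}$ by a loop with shift $1$. An interval is an intersection of two shifts of $[T]$, and one further loop gives $\{u\in[T]\mid a\le u\bmod q\le b\}$. Each of these sets therefore costs $O(1)$ instructions. An implication
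$$u+c_1\in P_1,\ \dots,\ u+c_k\in P_k\ \Longrightarrow\ u+c\in P,$$
imposed whenever $u+c\in[T]$, costs $O(k)$ instructions.

**Lemma 1.** *There is an EXPTIME-complete language $L$ and a polynomial time map from words $\omega$ to shift programs with $O(1)$ instructions, such that the program accepts if and only if $\omega\notin L$.*

*Proof.* By padding, choose an EXPTIME-complete $L\subseteq\{0,1\}^+$ that is decidable in time $O(2^{|\omega|})$. Let $\nu$ be the integer with binary expansion $1\omega$. For some constant $a$, a one-tape machine decides membership of $\omega$ from the unary input $1^\nu$ within $\tau=\nu^a$ steps. We may assume that it halts on its initial cell after erasing that cell, and then idles.

Write the configurations at times $0,\dots,\tau$ as rows of length $S=2\tau+\nu+4$, attaching the state to the scanned symbol. Place the input so that the first two and last two cells of each row are blank and unscanned. Concatenate the rows into a word of length $T=(\tau+1)S$.

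For $u\ge1$, the symbol at position $u+S$ is a fixed function of those at $u-1$, $u$ and $u+1$. Use one set of positions for each symbol, and express this function by $O(1)$ implications. The positions $0,\dots,S$ are initialized by $O(1)$ intervals. By induction on the position, the least solution describes exactly the computation. A last shift tests the final position of the head for the rejecting state. $\square$

In the next lemma and in Lemma 4, each gadget uses fresh registers and writes to no existing register other than its output. Its effect on the least closed family can therefore be checked separately.

**Lemma 2.** *A shift program over $[T]$ with $r\ge1$ instructions can be transformed in polynomial time into an admissible window program with the same answer, with $d=6T$ and with $O(r)$ registers and rules.*

*Proof.* Put $V_g=\{gp\mid-3T\le p<3T\}$ and $U=\{T,\dots,2T-1\}$.

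We first construct constants. For $c\ne0$, let $\langle c\rangle$ denote a register with window $V_{|c|}$ and set $\{c\}$. The rules $s\to\langle1\rangle$ and $\bar s\to\langle-1\rangle$ provide two of them. Constants of equal sign can be added, after making a copy if the registers coincide.

Suppose $\langle g\rangle$ and $\langle gj\rangle$ are available, and $1\le j\le k<2T$. Take registers $v,v'$ with window $\{gp\mid k-d<p\le k\}$ and rules
$$\langle gj\rangle\to v,\qquad v+\langle g\rangle\to v',\qquad v'\to v.$$
Then $A_v=\{gj,g(j+1),\dots,gk\}$. For $j=1$, a further rule $v\to\langle gk\rangle$ isolates $gk$.

Put $H=(d+1)T<T^5$. Horner's scheme in base $T$ now produces any $\langle c\rangle$ with $0<|c|\le H$, using $O(1)$ registers of step at most $H$. We also obtain registers $e_1$ and $e_2$ with sets $(d-1)U$ and $-dU$.

Next we construct intersections. Let $v$, $v'$ and $w$ have window $V_1$, where $v=v'$ is allowed. Take fresh registers $w_1,w_2$ with windows $V_d,V_{d+1}$ and rules
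$$v'+e_1\to w_1,\qquad v+w_1\to w_2,\qquad w_2+e_2\to w. \tag{13}$$
The set $V_1$ consists of $d$ consecutive integers and contains $U$. Hence, for $a\in V_1$ and $b\in U$, each of the conditions
$$a+(d-1)b\in V_d,\qquad a+db\in V_{d+1},\qquad (d+1)a-db\in V_1$$
is equivalent to $a=b$. So (13) adds exactly $A_v\cap A_{v'}\cap U$ to $A_w$.

Represent each set $P$ by a register $v_P$ with window $V_1$ and set $T+P$. An intersection instruction is implemented by (13). For a shift, use $v_P+\langle c\rangle\to v$ with a fresh register $v$ of window $V_1$, and then apply (13) with $v'=v$. The numbers entering $v$ are positive, because $|c|<T$.

Finally, add the rules $\langle T\rangle\to v_{P_{\rm in}}$ and $v_{P_{\rm out}}+\langle-T-1\rangle\to z$. Let $\kappa$ have window $V_H$ and receive the sum of two copies of $\langle H\rangle$. No set contains $0$, and $-1\in A_z$ holds if and only if $0\in P_{\rm out}$. $\square$

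**Theorem 2.** *There are constants $n_0,m_0$ such that Linear Fixability and Linear Solvability are EXPTIME-complete for almost Horn systems with at most $n_0$ variables and $m_0$ inequalities, even if a solution is part of the input. In particular, neither problem has a polynomial time algorithm.*

*Proof.* Apply Lemma 1, Lemma 2 and Theorem 1 in turn. If $\omega\notin L$, the cone is $\{0\}$ and both answers are negative. If $\omega\in L$, one vector of the cone deletes every clause and both answers are positive. Membership in EXPTIME is Proposition 1(i). The last claim follows from the time hierarchy theorem. $\square$

The same reduction shows that it is EXPTIME-hard even to decide whether a given solution is linear locally-fixable.

Unless $\mathrm{EXPTIME}=\Sigma_2^p$, Proposition 1(iii) shows that the non-Horn row cannot be dropped, and that three variables per row cannot be lowered to two. Under the same assumption, the threshold for the complexity index is exactly $1$.

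**Corollary 1.** *For every $\varepsilon>0$, Theorem 2 holds for systems of complexity index at most $1+\varepsilon$, with $n_0,m_0$ depending on $\varepsilon$.*

*Proof.* We pad with a chain of copies, in the spirit of [5, 9]. Let $k=\lceil1/\varepsilon\rceil$. Add variables satisfying $x_s=x_{s_1}=\dots=x_{s_k}$, and replace $x_s$ by $x_{s_k}$ in the first inequality of (6). In the cone, these equations say precisely that $y_{sp}=y_{s_ip}$ for all $i$ and $p$. So the two cases of Theorem 1 persist.

Put $\alpha_{s_i}=1-i/k$, and give all other variables the value $1$. The rows of the chain have value at most $1+1/k$, and all other rows have value at most $1$. $\square$

**Corollary 2.** *Both problems are EXPTIME-complete for feasible systems with a fixed number of variables and inequalities, at most four variables per inequality, and no unit clause in $\varphi_I$.*

*Proof.* Take the system from the proof of Theorem 2 and a new variable $x_\theta$. Add $Mx_\theta$ to the left-hand side of every row of $Gx\ge h$, with $M$ so large that $x_\theta\ge1$ satisfies the row. This adds the literal $x_{\theta1}$ to each clause of that row. Then add
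$$x_f+x_{f'}\le d,\qquad x_f+x_{f'}-d\le x_\theta\le x_f+x_{f'}-d+1.$$
The solution $x^*$ extends by $x_\theta=0$. With $r=p+q-d$, the new rows contribute
$$\begin{aligned}
y_{fp}+y_{f'q}&\le0&&(1\le p,q\le d,\ r=1),\\
y_{fp}+y_{f'q}&\le y_{\theta r}&&(1\le p,q\le d,\ r\ge1),\\
y_{fp}+y_{f'q}&\ge y_{\theta r}&&(1\le p,q\le d+1,\ 0\le r\le d).
\end{aligned}$$
In the last line, at most one of $p=d+1$, $q=d+1$ and $r=0$ can hold. Hence every clause has at least two literals.

The first and third lines imply $y_{\theta1}\le0$, so the old cone inequalities still hold. In case (i) of Theorem 1, all old coordinates therefore vanish. The second and third lines then give $y_{\theta r}=0$ for all $r$.

In case (ii), extend the vector by $y_{\theta r}=2H(1-r)$ for $1\le r\le d$. The displayed inequalities are then equalities, except at the boundary indices in the last line, where they are slack. The only zero coordinate is $y_{\theta1}$. Thus the vector lies in the cone and touches every clause. $\square$

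Deleting clauses creates no unit clause, so unit propagation never applies to these instances.

## 5 A nearly linear lower bound for systems with bounded coefficients

In this section we simulate $T$ steps of a machine by a narrow program with $d$ only slightly larger than $T$. The tableau of Lemma 1 is too large for this purpose. We instead record a block of $2^i$ cells only once every $2^i$ steps, following the idea of [6, 17].

**Lemma 3.** *Fix a deterministic multitape Turing machine. Given a word $\omega$ and $\ell\ge1$ with $|\omega|\le2^\ell$, one can construct in time $(|\omega|+\ell)^{O(1)}$ a shift program over $[2^{\ell+1}]$ that accepts if and only if the machine rejects $\omega$ within $2^\ell$ steps.*

*Proof.* Let the tapes be two-way infinite, let the heads start at cell $0$, and let the machine idle after halting. Everything below, except the state, is defined separately for each tape.

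An *$i$-block* is an interval of cells $[b2^i,(b+1)2^i)$. Let $b_i(t)$ be the index of the $i$-block containing the head at time $t$. The *offset* of block $b$ at that time is $b-b_i(t)$.

For a level $0\le i\le\ell$, write $u=t+j$ with $2^i\mid t$ and $0\le j<2^i$. We use sets with the following intended meanings.

- $t\in\mathrm{St}_q$: the state at time $t$ is $q$.
- $t\in\mathrm{Bit}_{i,\beta}$: $b_i(t)\equiv\beta\pmod2$. Here $t$ is any time, and $i=\ell+1$ is also allowed.
- $u\in\mathrm{Pos}_{i,\rho}$: $b_i(t)\equiv\rho\pmod4$.
- $u\in\mathrm{Cell}_{i,\delta,\sigma}$, for $|\delta|\le5$: at time $t$, cell $2^i(b_i(t)+\delta)+j$ holds $\sigma$.

Initialize the state and the bits at time $0$, together with the three $\ell$-blocks of offsets $-1,0,1$. This takes $O(|\omega|+\ell)$ intervals. Impose the following implications, omitting those that mention an offset outside $[-5,5]$.

(a) From the state and the cells of offsets $-1,0,1$ at level $0$ and time $t$, infer the state at time $t+1$ and the new contents of these cells, under their new offsets. Using the bits at time $t$, also infer the bits at time $t+1$. A move to the right flips a bit exactly when all lower bits are $1$, and a move to the left does so exactly when they are all $0$. Thus polynomially many implications suffice.

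(b) If $2^i\mid t$ and $t\in\mathrm{Bit}_{i,\beta}\cap\mathrm{Bit}_{i+1,\beta'}$, infer $t\in\mathrm{Pos}_{i,\beta+2\beta'}$. If $u\in\mathrm{Pos}_{i,\rho}$ and $2^i\nmid u+1$, infer $u+1\in\mathrm{Pos}_{i,\rho}$.

(c) For $|\delta|\ge2$ and $\Delta\in\{-1,0,1\}$,
$$u\in\mathrm{Cell}_{i,\delta,\sigma}\cap\mathrm{Pos}_{i,\rho},\quad u+2^i\in\mathrm{Pos}_{i,\rho+\Delta}\ \Longrightarrow\ u+2^i\in\mathrm{Cell}_{i,\delta-\Delta,\sigma}.$$

(d) Let $i<\ell$, $\gamma\in\{0,1\}$ and $\beta=\rho\bmod2$. If $u\bmod2^{i+1}<2^i$ and $u\in\mathrm{Pos}_{i,\rho}$, infer each of the following statements from the other:
$$u+\gamma2^i\in\mathrm{Cell}_{i+1,\delta,\sigma},\qquad u\in\mathrm{Cell}_{i,\,2\delta+\gamma-\beta,\,\sigma}.$$

All implications preserve the intended meanings. For (c), during $2^i$ steps the head stays in the blocks of offsets $-1,0,1$. So the other blocks do not change, and the change in $b_i$ is determined by its residue modulo $4$. For (d), both statements describe the same cell at the same time, since $b_i(t)=2b_{i+1}(t)+\beta$. Hence only true statements are derived.

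Call a time *known* if its state and bits are derived. Call a block *known at time $t$* if its whole content at that time is derived. We prove the following claim by induction on $i$.

*Suppose $2^i\mid t$ and $t+2^i\le2^\ell$. If time $t$ is known, and on every tape the three $i$-blocks of offsets $-1,0,1$ are known at time $t$, then time $t+2^i$ is known and the same blocks are known at that time.*

For $i=0$ this is (a). Consider level $i+1$. By (b), the required statements about $\mathrm{Pos}_{i,\rho}$ are available for every known time divisible by $2^i$.

Use (d) to split the three given blocks into six $i$-blocks. The head is in one of the middle two. The induction hypothesis advances the three blocks around the head to time $t+2^i$, and (c) advances the other three. The head is now in one of the middle four blocks, so the same argument advances all six to time $t+2^{i+1}$. The head never leaves these six blocks, so all offsets stay in $[-5,5]$. Merging by (d) proves the claim.

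Taking $i=\ell$ and $t=0$ shows that time $2^\ell$ is known. Shifting the set of the rejecting state by $-2^\ell$ into $P_{\rm out}$ completes the program. $\square$

Packing two numbers into one, as in (13), would square the domain size of a narrow program. We avoid this by Behrend's observation [2] that the midpoint of two distinct points on a sphere does not lie on the sphere.

**Lemma 4.** *Fix a power of two $B\ge2$. A shift program over $[B^k]$, with $k\ge2$, can be transformed in polynomial time into an admissible narrow window program with the same answer and with $d=(4B)^k+2$.*

*Proof.* Put $Q=4B$. For a power of two $g$, let $V'_g=\{gp\mid-2\le p<Q^k\}$. A register with this window *holds* $p$ if its set contains $gp$.

*Basic operations.* Copying $s$ gives the set $\{1\}$ in $V'_1$. Adding two copies of $\{g\}$ gives $\{2g\}$ in $V'_{2g}$. Repeated doubling and addition within $V'_g$ then gives $\{gc\}$ for any $0<c<Q^k$. Negative constants are obtained in the same way from $\bar s$, in the windows $-V'_g$.

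We can therefore apply three operations to held numbers, using only narrow rules:

- add a constant $c$ with $0<|c|<Q^k$;
- halve, by copying from $V'_g$ to $V'_{2g}$, which discards odd numbers;
- double, by copying from $V'_{2g}$ to $V'_g$.

In each case, results outside $[-2,Q^k)$ are discarded.

*Transducers.* Let $\Sigma=\{1,\dots,Q-1\}$, and identify a word $a_0\cdots a_{k-1}\in\Sigma^k$ with the number $\sum_i a_iQ^i$. A *transducer* is a directed graph with layers $0,\dots,k$, whose arcs join consecutive layers and carry labels in $\Sigma\times\Sigma$. It maps $a$ to $b$ if some path from the first layer to the last is labelled $(a_0,b_0),\dots,(a_{k-1},b_{k-1})$. We implement a transducer between two registers with window $V'_1$.

Give each node of layer $i$ a register with window $V'_{Q^i}$, and copy the input to layer $0$. Along an arc labelled $(a,b)$, subtract $a$, halve $\log_2Q$ times, and add $bQ^{k-1}$. A word survives exactly when its lowest digit is $a$. That digit is removed, and $b$ becomes the highest digit. Hence layer $k$ holds exactly the output words. Collect them in one register with window $V'_{Q^k}$.

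To return to step $1$, perform the following operation $k$ times. For each $b\in\Sigma$, in parallel, subtract $bQ^{k-1}$, double $\log_2Q$ times, and add $b$; collect the results in a new register. If $b$ is not the highest digit, the doublings would give a number at most $-Q$ or at least $Q^k$, so the word is discarded. Otherwise the highest digit moves to the lowest position. After $k$ such rotations, every word is restored and the step is $1$.

No register in this construction holds $0$. Indeed, all digits are non-zero and $k\ge2$, so subtracting a single digit at one position cannot give $0$. The number of registers and rules is polynomial in $k$ and the size of the transducer.

*Instructions.* Encode $t=\sum_i t_iB^i\in[B^k]$ by the word $(t_0+1)\cdots(t_{k-1}+1)$. Represent each set $P$ by a register $v_P$ with window $V'_1$ that holds the codes of its elements.

A shift by $c$ is a transducer that remembers one carry. It adds $c\bmod B^k$, and requires the final carry to be $0$ if $c>0$ and $1$ if $c<0$.

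For an intersection $P\cap P'\subseteq P''$, do the following for each $\nu\in\{1,\dots,kB^2\}$.

1. Select from $v_P$ and from $v_{P'}$ the words $a$ with $\|a\|^2=\sum_i a_i^2=\nu$. This is a transducer that remembers a partial sum.
2. Add the two selected sets by one rule. There are no carries, since $2B<Q$.
3. By a transducer, keep the sums whose digits are even and whose squared norm is $4\nu$. Halve their digits and send them to $v_{P''}$.

For selected words $a$ and $a'$, we have
$$\|a+a'\|^2=4\nu-\|a-a'\|^2.$$
So a sum survives exactly when $a=a'$, and the output is then $a$.

Let $e$ be the code of $0$. Copy the constant $e$ into $v_{P_{\rm in}}$, and send the sum of $v_{P_{\rm out}}$ and the constant $-e-1$ to $z$. The latter rule has steps $1,1,2$. Finally, let $\kappa$ hold the number $2$ at the largest step $H=Q^k$. The resulting program is admissible and narrow, and has the required answer. $\square$

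**Theorem 3.** *Consider almost Horn systems with $G\in\{0,\pm1,\pm2\}^{m\times n}$, given together with a solution. On this class, Linear Fixability and Linear Solvability are EXPTIME-complete. Moreover, for any constants $\varepsilon>0$ and $c$, no deterministic multitape Turing machine decides either problem in time $O(d^{1-\varepsilon}|I|^c)$.*

*Proof.* Let $L$ be any language decidable in time $O(2^{|\omega|})$, and fix $B$. Choose $\ell=|\omega|+O(1)$ so that the machine for $L$ halts within $2^\ell$ steps and $2^{\ell+1}=B^k$ with $k\ge2$. Lemmas 3 and 4 and Theorem 1 reduce $L$ to both problems in polynomial time, with
$$d=(4B)^k+2=O\!\left(2^{(1+2/\log_2B)|\omega|}\right).$$
Since $L$ may be EXPTIME-complete, the first claim follows.

For the second, assume $\varepsilon<1$, and choose $B$ with $2/\log_2B\le\varepsilon/2$. A machine with the stated running time would decide every such $L$ in time $2^{(1-\varepsilon/2)|\omega|}|\omega|^{O(1)}$. By the time hierarchy theorem [6], some language decidable in time $O(2^{|\omega|})$ is not decidable in time $O(2^{(1-\varepsilon/3)|\omega|})$. This is a contradiction. $\square$

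The encoding of [10] has $nd$ Boolean variables. Theorem 3 shows that, in the worst case, nearly the time needed to list them is unavoidable.

## 6 A lower bound for 0-1 integer linear systems

We finally consider the other numerical parameter. Let $d=1$, and let $\eta$ be the largest absolute value of an entry of $G$ or $h$. The algorithm of [10, Theorem 8] makes polynomially many calls to a separation routine whose running time is linear in $\eta$. It thus takes time $\eta|I|^{O(1)}$.

**Theorem 4.** *For $d=1$, Linear Fixability is coNP-complete. Assuming SETH, it cannot be decided in time $\eta^{1-\varepsilon}|I|^{O(1)}$ for any $\varepsilon>0$.*

*Proof.* By Farkas' lemma, $K(I)=\{0\}$ holds exactly when every unit vector and its negative are non-negative combinations of the rows (3). By Carathéodory's theorem, $2n^2$ rows suffice in total. We can guess their extreme infeasible points and verify the condition in polynomial time. So the problem is in coNP.

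For hardness, take a Subset Sum instance with positive integers $a_1,\dots,a_k\le t$. On the variables $x_0,\dots,x_{k+1}$, impose
$$x_1=\dots=x_{k+1},\qquad x_1\ge1,\qquad 1\le\sum_{j=0}^{k+1}x_j\le k+1, \tag{14}$$
$$x_0+\sum_{j=1}^k2a_jx_j\ge2t+1. \tag{15}$$
The cone of (14) is the ray
$$y_1=\dots=y_{k+1}=\lambda,\qquad y_0=-(k+1)\lambda,\qquad\lambda\ge0.$$
An extreme infeasible point of (15) with $u_0=1$ gives an inequality that holds on this ray. A point with $u_0=0$ is extreme infeasible exactly when $\sum_j a_ju_j=t$. Its inequality contains $y_0$ and at most $k$ other terms, so it forces $\lambda=0$. Thus $K(I)=\{0\}$ if and only if the Subset Sum instance has a solution.

Abboud, Bringmann, Hermelin and Shabtay [1] proved that, under SETH, for every $\varepsilon'>0$ there is a $\delta>0$ such that Subset Sum has no algorithm with running time $O(t^{1-\varepsilon'}2^{\delta k})$. In our reduction, $\eta=\max\{2t+1,k+1\}$ and $|I|=(k+\log t)^{O(1)}$. An algorithm as in the statement, with $\varepsilon<1$, would solve Subset Sum in time $t^{1-\varepsilon/2}k^{O(1)}$, contradicting their result. $\square$
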